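\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\F}{\mathcal{F}}

\title{A Short Proof of the Error Bound for Precisely Approximated Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network can be evaluated under word-wise homomorphic encryption once its ReLU and max-pooling functions have been replaced by polynomials. Lee et al.\ gave such a replacement with a precision parameter $\alpha$ and proved that it changes the output by at most $C2^{-\alpha}$, where $C$ does not depend on $\alpha$. We give a short proof of this theorem. Both of their polynomials are built from one two-input gate, which returns a maximum plus a small error. A run of the polynomial network is therefore a run of the original network with a small bias added at each two-input maximum, and the output is a Lipschitz function of these biases. The proof needs neither error propagation functions nor an error estimate for the max-pooling polynomial. It applies to every acyclic architecture, so it also proves the generalization of Lee et al.\ to ResNet.
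\end{abstract}

\section{Introduction}

Homomorphic encryption (HE) lets a server classify a client's data without seeing them. Word-wise HE schemes offer addition and multiplication, but no direct way to take a maximum. Lee et al.\ \cite{precise} therefore substitute precise polynomial approximations for the ReLU and max-pooling functions of a pre-trained model $\F$, keeping all of its weights. This gives a model $\F^\alpha$ for each precision parameter $\alpha$. Their main theorem \cite[Theorem 4]{precise} states that
\[
\|\F^\alpha(\bb{x})-\F(\bb{x})\|_\infty\le C2^{-\alpha}
\]
for chains of linear, ReLU, max-pooling, and softmax blocks whose inputs stay in the approximation range $[-B,B]$. A separate argument \cite[Theorem 5]{precise} adds residual blocks.

\subsection{Our contributions}

We prove both theorems at once, for the same polynomials and with no additional hypothesis. The proof has two steps.
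\begin{enumerate}
\item The approximate ReLU and max-pooling blocks consist of copies of one gate, which we call a \emph{comparator}. Each comparator returns the maximum of the two numbers it actually receives, up to an error of $8B2^{-\alpha}$ (Lemma \ref{lem:local}).
\item When these errors are treated as free variables, the output is a Lipschitz function of them, and this function does not involve $\alpha$ (Theorem \ref{thm:main}).
\end{enumerate}
The first step looks only at $\F^\alpha$, and the second uses no property of the polynomials. We never have to estimate the distance between intermediate values of the two models.

\subsection{Related works}

Earlier error analyses follow two approaches. The first tracks the distance between the two models from layer to layer. Goel et al.\ \cite[Theorem 4.3]{goel} and Telgarsky \cite[Lemma 1.3]{telgarsky} do this for layered networks with univariate activations. Lee et al.\ \cite{precise} do it with error propagation functions, and theirs is the only proof of the full statement known to us. Its longest part is the error estimate for the max-pooling polynomial, in which one approximate maximum feeds another.

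The second approach regards an inexact computation as an exact computation on perturbed data. This is the classical backward error analysis of Wilkinson \cite{wilkinson}. The work closest to ours is the LiGAR method of Manino et al.\ \cite{ligar}. As described by Kern et al.\ \cite[Section 2.4.3]{kern}, who build on it to certify approximation ranges, it adds bounded error variables to the activations of a ReLU network and estimates their effect by Lipschitz constants. Our second step is this idea, and we claim no novelty for it. Writing ReLU and max-pooling in terms of two-input maxima is also standard. Our simplification comes from placing the error variables at the individual comparators \emph{inside} the pooling polynomial. Used block by block, either approach still requires the pooling error estimate. At the level of comparators, only a check on the size of the operands remains.

\section{Preliminaries}

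This section recalls the setting of \cite{precise}. None of the theorems or lemmas of that paper is used.

\subsection{Homomorphic max function}

Following Cheon et al.\ \cite{comp}, a polynomial $p_\alpha$ approximating the sign function gives the approximate maximum
\[
m_\alpha(a,b)=\frac{a+b+(a-b)\,p_\alpha(a-b)}{2}.
\]
Having precision $\alpha$ means that
\begin{equation}\label{eq:spec}
|m_\alpha(a,b)-\max(a,b)|\le 2^{-\alpha}\qquad\text{for } a,b\in[0,1].
\end{equation}
The polynomials $p_\alpha$ in \cite{precise} are the minimax composite polynomials of \cite{minimax}, whose parameters are chosen to meet \eqref{eq:spec}. Like \cite{precise}, we start from this specification. Any $p_\alpha$ satisfying it is allowed below.

\subsection{Approximate polynomials of the ReLU and max-pooling functions}

Fix $B>0$. The ReLU function $\max(x,0)$ is replaced by
\[
\tilde r_{\alpha,B}(x)=\frac{x+x\,p_\alpha(x/B)}{2}.
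\]
For a pooling window with $n$ entries, put $M_{\alpha,1}(x_1)=x_1$ and, for $n\ge2$ and $k=\lfloor n/2\rfloor$,
\[
M_{\alpha,n}(x_1,\dots,x_n)=m_\alpha\bigl(M_{\alpha,k}(x_1,\dots,x_k),\,M_{\alpha,n-k}(x_{k+1},\dots,x_n)\bigr).
\]
This recursion is a binary tree of height $h=\lceil\log_2 n\rceil$, where leaves have height $0$. The maximum over the window is replaced by
\[
\tilde M_{\alpha,n,B}(x_1,\dots,x_n)=T^{-1}\bigl(M_{\alpha,n}(T(x_1),\dots,T(x_n))\bigr),
\]
where
\[
T(x)=\frac{x}{B'}+\frac12,\qquad B'=\frac{B}{\frac12-(h-1)2^{-\alpha}}.
\]
As in \cite[Theorems 4 and 5]{precise}, we take $\alpha\ge4$ and kernels of size at most $10\times10$. Then $h\le7$, so the denominator of $B'$ is at least $\frac12-\frac6{16}=\frac18$. Hence
\begin{equation}\label{eq:scale}
0<B'\le 8B\qquad\text{and}\qquad B+(h-1)B'2^{-\alpha}=\frac{B'}{2},
\end{equation}
the equality being the definition of $B'$ rearranged.

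\subsection{Approximate deep learning model}

A \emph{basic block} is a linear block $\bb{z}\mapsto\bb{Az}+\bb{b}$, a coordinatewise ReLU, a max-pooling, or the softmax $\sigma_i(\bb{z})=\exp(z_i)/\sum_j\exp(z_j)$.

\begin{definition}
A model $\F$ is a finite sequence of basic blocks. Each block reads a fixed list of coordinates from the input $\bb{x}$ and the outputs of earlier blocks, and $\F(\bb{x})$ is the output of the last block. The approximate model $\F^\alpha$ uses $\tilde r_{\alpha,B}$ and $\tilde M_{\alpha,n,B}$ in the ReLU and max-pooling blocks and leaves the other blocks unchanged. An input $\bb{x}$ is in range for $\F^\alpha$ if, during the evaluation of $\F^\alpha(\bb{x})$, all inputs of ReLU and max-pooling blocks lie in $[-B,B]$.
\end{definition}

Chains of basic blocks are models. So are networks with residual blocks $\mathcal{G}(\bb{z})+\bb{Pz}$, where $\mathcal{G}$ is a chain of basic blocks, because the sum is a linear block reading $\mathcal{G}(\bb{z})$ and $\bb{z}$.

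The standing assumption of \cite[Section 4]{precise} is that the inputs of all blocks of both $\F$ and $\F^\alpha$ lie in $[-B,B]$. Appendix C of that paper also relies on it inside each residual branch. Under this assumption every input is in range in our sense.

\section{One comparator for the ReLU and max-pooling functions}

Put $e_\alpha(t)=\frac12\bigl(t\,p_\alpha(t)-|t|\bigr)$. Since $\max(a,b)=\frac12(a+b+|a-b|)$, we have
\[
m_\alpha(a,b)=\max(a,b)+e_\alpha(a-b).
\]
Thus \eqref{eq:spec} says exactly that $|e_\alpha|\le2^{-\alpha}$ on $[-1,1]$.

\begin{definition}
The comparator of scale $s>0$ is
\[
\mu_s(a,b)=\max(a,b)+s\,e_\alpha\Bigl(\frac{a-b}{s}\Bigr).
\]
We call the second term its error at the operands $a,b$.
\end{definition}

The bound on $e_\alpha$ gives
\begin{equation}\label{eq:gate}
|\mu_s(a,b)-\max(a,b)|\le s2^{-\alpha}\qquad\text{whenever } |a-b|\le s.
\end{equation}
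Direct substitution gives
\[
\tilde r_{\alpha,B}(x)=\mu_B(x,0)\qquad\text{and}\qquad m_\alpha(T(a),T(b))=T(\mu_{B'}(a,b)).
\]
By the first identity, an approximate ReLU is a single comparator. By the second, $\tilde M_{\alpha,n,B}$ is the pooling tree with $x_1,\dots,x_n$ at the leaves and $\mu_{B'}$ at every internal node. Therefore $\F^\alpha$ is a circuit of linear blocks, softmax blocks, and comparators. Its wiring does not depend on $\alpha$ or $B$, and replacing each comparator by $\max$ turns it into $\F$.

\begin{lemma}\label{lem:local}
Let $\alpha\ge4$, let all kernel sizes be at most $10$, and let $\bb{x}$ be in range for $\F^\alpha$. Then every comparator in the evaluation of $\F^\alpha(\bb{x})$ has error at most $8B2^{-\alpha}$ in absolute value.
\end{lemma}

Appendix \ref{app:proofs} contains the proofs of this lemma and of the theorem below.

\section{Theoretical analysis of the approximate model}

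Number the comparators $1,\dots,N$. For $\bd\in\mathbb{R}^N$, let $\Phi(\bb{x},\bd)$ be the output of the circuit on input $\bb{x}$ when, for every $g$, the $g$th comparator is replaced by
\[
(a,b)\longmapsto\max(a,b)+\delta_g .
\]
The map $\Phi$ depends only on $\F$, and $\Phi(\bb{x},\bb{0})=\F(\bb{x})$. A Lipschitz constant of $\Phi$ serves as $L$ in the main theorem.

\begin{theorem}\label{thm:main}
Let $\F$ be a model whose max-pooling kernel sizes are at most $10$. There is a constant $L$, depending only on $\F$, such that
\[
\|\F^\alpha(\bb{x})-\F(\bb{x})\|_\infty\le 8BL\cdot2^{-\alpha}
\]
for every $\alpha\ge4$ and every input $\bb{x}$ in range for $\F^\alpha$.
\end{theorem}

Taking $C=8BL$ gives Theorems 4 and 5 of \cite{precise}. The theorem also covers parallel branches and concatenations. Table \ref{tab:compare} compares the two proofs.

\begin{table}[ht]
\centering
\caption{The steps of the proof in \cite{precise} and what replaces them.}
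\label{tab:compare}
\smallskip
\small
\begin{tabular}{p{0.50\linewidth}p{0.41\linewidth}}
\toprule
Proof in \cite{precise} & This proof\\
\midrule
ReLU error (Theorem 1) & The case $b=0$ of \eqref{eq:gate}\\[3pt]
Pooling error (Theorem 2): two auxiliary lemmas and two inductions, each split by parity & No pooling error estimate; one induction on the size of the operands, without cases\\[3pt]
Error propagation functions: four block estimates (Lemma 1) and two inductions (Theorems 3 and 4) & A composition of Lipschitz maps is Lipschitz\\[3pt]
Residual blocks (Theorem 5): a second propagation function and a further induction & No additional step\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Explicit constant}
The theorem does not require a numerical value of $C$, but the value implicit in \cite{precise} can be recovered by the block calculation made there. For a chain $\F=A_\ell\circ\cdots\circ A_1$, let $d_i$ be the distance in $\|\cdot\|_\infty$ between the two models after block $i$, with $d_0=0$. Then $d_i\le L_id_{i-1}+w_iB2^{-\alpha}$, where
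\[
(L_i,w_i)=(\|\bb{A}\|_\infty,0),\quad(1,1),\quad(1,8h),\quad(\tfrac12,0)
\]
for a linear, ReLU, max-pooling, and softmax block, respectively. Indeed, $\max$ is $1$-Lipschitz, so a ReLU adds at most $B2^{-\alpha}$ by \eqref{eq:gate}, and each of the $h$ levels of a pooling tree adds at most $8B2^{-\alpha}$ by Lemma \ref{lem:local}. Row $j$ of the softmax Jacobian has absolute sum $2\sigma_j(1-\sigma_j)\le\frac12$. Hence one may take $C=B\sum_i w_i\prod_{j>i}L_j$. This is the constant produced by the proof in \cite{precise}, with $8$ in place of $10$.

\section{Conclusion}

We proved the error bound of Lee et al.\ by writing the approximate model as the original model with a small bias at each two-input maximum. The only estimate specific to their construction is that the operands of each comparator stay where it is accurate. Lipschitz continuity then gives the bound for every acyclic architecture.

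\begin{thebibliography}{9}

\bibitem{precise}
J.~Lee, E.~Lee, J.-W.~Lee, Y.~Kim, Y.-S.~Kim, and J.-S.~No.
Precise approximation of convolutional neural networks for homomorphically encrypted data.
arXiv:2105.10879, 2021. Numbering and comparisons refer to the arXiv version.

\bibitem{goel}
S.~Goel, V.~Kanade, A.~Klivans, and J.~Thaler.
Reliably learning the ReLU in polynomial time.
In \emph{COLT}, 2017. arXiv:1611.10258.

\bibitem{telgarsky}
M.~Telgarsky.
Neural networks and rational functions.
In \emph{ICML}, 2017. arXiv:1706.03301.

\bibitem{wilkinson}
J.~H.~Wilkinson.
\emph{Rounding Errors in Algebraic Processes}.
Prentice-Hall, 1963.

\bibitem{ligar}
E.~Manino, B.~Magri, M.~A.~Mustafa, and L.~C.~Cordeiro.
Certified private inference on neural networks via Lipschitz-guided abstraction refinement.
In \emph{FoMLAS}, 2023. doi:10.29007/59w3.

\bibitem{kern}
P.~Kern, L.~Rovida, S.~Teuber, E.~Manino, C.~Sinz, and A.~Leporati.
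Encrypted neural networks without overflows.
arXiv:2605.23096, 2026.

\bibitem{comp}
J.~H.~Cheon, D.~Kim, and D.~Kim.
Efficient homomorphic comparison methods with optimal complexity.
In \emph{ASIACRYPT}, 2020. Cryptology ePrint Archive, 2019/1234.

\bibitem{minimax}
E.~Lee, J.-W.~Lee, J.-S.~No, and Y.-S.~Kim.
Minimax approximation of sign function by composite polynomial for homomorphic comparison.
\emph{IEEE Transactions on Dependable and Secure Computing}, 2022. Cryptology ePrint Archive, 2020/834.

\end{thebibliography}

\appendix
\section{Proofs of the lemma and the theorem}\label{app:proofs}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:local}}]
Every scale is $B$ or $B'$, hence at most $8B$. By \eqref{eq:gate}, it suffices to show that the operands of each comparator differ by at most its scale. For a ReLU this is the hypothesis that its input lies in $[-B,B]$.

In a pooling tree of height $h$, we show by induction that a node of height $j$ holds a number of absolute value at most $B+jB'2^{-\alpha}$. For leaves this is again the hypothesis. At a node of height $1\le j\le h$, both operands have absolute value at most
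\[
B+(j-1)B'2^{-\alpha}\le \frac{B'}{2}
\]
by the induction hypothesis and \eqref{eq:scale}. They therefore differ by at most $B'$, as required. By \eqref{eq:gate}, the node returns one of its operands up to an error of $B'2^{-\alpha}$, which completes the induction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Affine maps and $\max$ are globally Lipschitz. So is the softmax, since its partial derivatives $\sigma_i(\mathbf{1}_{i=j}-\sigma_j)$ lie in $[-1,1]$. The map $\Phi$ is obtained from these by finitely many compositions and concatenations. It thus has a Lipschitz constant $L$ with respect to $\|\cdot\|_\infty$, which depends only on $\F$.

Given $\alpha$ and $\bb{x}$, evaluate $\F^\alpha(\bb{x})$ and let $\delta_g$ be the error of the $g$th comparator in this run. The evaluation of $\Phi(\bb{x},\bd)$ then repeats the run gate by gate, so $\Phi(\bb{x},\bd)=\F^\alpha(\bb{x})$. By Lemma \ref{lem:local},
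\[
\|\F^\alpha(\bb{x})-\F(\bb{x})\|_\infty
=\|\Phi(\bb{x},\bd)-\Phi(\bb{x},\bb{0})\|_\infty
\le L\|\bd\|_\infty
\le 8BL\cdot2^{-\alpha}.\qedhere
\]
\end{proof}

\end{document}
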